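# Ranking Is Harder than Classification in Multi-Labeled Complementary Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-labeled complementary label learning (MLCLL) trains a multi-label predictor from labels known to be irrelevant. Its unbiased risk estimator requires uniformly distributed label sets, and a proposed fallback is to aim only for a good ranking of the labels. We ask whether ranking is really the easier goal, and prove that it is the harder one. Suppose there are $K$ labels with an arbitrary distribution, and each instance receives $m$ independent uniform complementary labels. For small excess risk $\varepsilon$, the least sufficient $m$ is $\Theta(K^{2/3}\log^{1/3}(1/\varepsilon))$ for ranking loss, coverage and average precision. It is $\Theta(K^{1/3}\log^{2/3}(1/\varepsilon))$ for Hamming loss and one error. Both quantities are capped at $K-1$. We also determine the optimal order under every bound $s$ on the number of relevant labels. For sparse label sets, fixed accuracy and $s\le m\le K/2$, ranking takes $K^{\Theta(\sqrt s)}$ training instances, while classification takes polynomially many.

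## 1 Introduction

*Multi-label learning* (MLL) predicts which of $K$ labels are relevant to an instance [Zhang and Zhou, 2014]. Complete annotation is expensive. Listing every topic of a scientific article takes an expert, whereas almost anyone can name a topic that the article does not cover.

Gao *et al.* [2023] studied learning from such irrelevant labels under the name *multi-labeled complementary label learning* (MLCLL). Their unbiased risk estimator assumes that, given the instance and its complementary label, the relevant label set is uniform over all admissible subsets. This forces more than $(K-1)/2$ relevant labels on average, which none of their datasets has. For the case where the assumption fails, they introduce the *gradient-descent-friendly* (GDF) loss and argue that it can still rank labels well. Their evaluation uses five criteria, with either one or $K/2$ complementary labels per instance.

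This move from risk estimation to ranking raises a question. *Without assumptions on the label distribution, does ranking need less complementary supervision than classification?* There is reason to expect so. The number of relevant labels enters the law of a complementary label only as a normalizing factor, and a common factor does not change an ordering.

We show that ranking needs more. Classification requires the number of *irrelevant* labels up to small relative error, while ranking requires the same of the number of *relevant* labels. Complementary labels reveal the latter much more slowly. We make three contributions.

- For all five criteria, we determine the number of complementary labels needed per instance, up to absolute constants and jointly in $K$, $s$ and $\varepsilon$. Explicit risk estimators give the upper bounds, and the lower bounds hold for every learner.
- For sparse label sets, we prove a superpolynomial separation in the number of training instances, with the optimal order in the exponent.
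- We show that repetitions among the complementary labels are essential. With at most two relevant labels, two independent complementary labels give an unbiased estimator. In contrast, even $K-2$ *distinct* ones leave a constant excess ranking risk.

Section 2 discusses earlier work. Section 3 constructs the estimators, Section 4 establishes their optimality, Section 5 compares the criteria, and Section 6 concludes. The main proofs are in the appendices.

## 2 Related Work

Complementary labels originate in multi-class learning [Ishida *et al.*, 2017]. There, one uniform complementary label gives an unbiased estimator for any loss [Ishida *et al.*, 2019], as does a set of distinct ones [Feng *et al.*, 2020]. This is the case $s=1$ below.

Later MLCLL guarantees rely on particular generation models. Gao *et al.* [2024] assume an invertible transition matrix, and Gao *et al.* [2025] extend the uniform assumption to multiple complementary labels. Zhu *et al.* [2025] give a ranking surrogate that is Bayes consistent in their uniform and biased models. Wang *et al.* [2026] assume that each irrelevant label is revealed at a constant rate. Using class priors, they treat Hamming loss and the unnormalized ranking loss, and leave other criteria open. None of these results gives the annotation cost for arbitrary label distributions under a fixed budget per instance.

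Under full supervision, Dembczyński *et al.* [2012] showed that the Bayes ranker sorts suitably weighted marginals. For labels missing independently at known rates, Schultheis and Babbar [2021] derived unbiased estimators of normalized losses and observed their large variance.

Our tools come from polynomial approximation. Pairing polynomial estimators with moment-matching lower bounds is standard [Wu and Yang, 2019]. The order $\sqrt{s\log(1/\varepsilon)}$ is the approximate degree of OR on $s$ bits [Kahn *et al.*, 1996; Buhrman *et al.*, 1999]. Explicit approximants of reciprocal powers and cutoffs appear in Sherstov [2018], and the use of square nodes with one extra node is due to Špalek [2008]. A cube-root degree threshold for polynomials in the reciprocal of a set size is known in quantum complexity [Zhandry, 2012; Aaronson *et al.*, 2020], and it underlies our exponent $1/3$. To our knowledge, the ranking thresholds, the joint dependence on $(K,s,\varepsilon)$ and the sample complexity separation are new.

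## 3 The Proposed Approach

We fix the setting (Sec. 3.1), describe what complementary labels reveal (Sec. 3.2), and then build the risk estimators (Sec. 3.3).

### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$, and fix a known bound $1\le s\le K-1$. A pair $(\boldsymbol x,Y)$ has an arbitrary distribution with $Y\in\mathcal Y_s=\{Y\subseteq\mathcal Y:1\le|Y|\le s\}$. The unrestricted problem is $s=K-1$. Write

$$t=|Y|,\qquad N=K-t,\qquad D=K-s,\qquad y_j=\mathbb 1[j\in Y],\qquad z_j=1-y_j.$$

Throughout, $c,C>0$ are absolute constants whose values may change between occurrences.

**Assumption 1.** *Independent Annotation Assumption: given $(\boldsymbol x,Y)$, the entries of $\bar{\boldsymbol y}=(\bar y_1,\dots,\bar y_m)$ are independent and uniform on $\mathcal Y\setminus Y$.*

The learner sees $n$ independent copies of $(\boldsymbol x,\bar{\boldsymbol y})$. A prediction $a$ is a label set $\hat Y$ or a ranking $\pi$, where $\pi(j)$ is the position of label $j$. The risk of a predictor is $R(f)=\mathbb E[\mathcal L(f(\boldsymbol x),Y)]$.

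The *label-wise criteria* are Hamming loss $|\hat Y\triangle Y|/K$ and one error $z_{\pi^{-1}(1)}$. Both have the form

$$\mathcal L(a,Y)=\sum_j\big(y_j\alpha_j(a)+z_j\bar\alpha_j(a)\big).\tag{1}$$

The *ranking criteria* are ranking loss, coverage, and one minus average precision:

$$\mathcal L_{\rm RL}=\frac1{tN}\sum_{\pi(i)>\pi(j)}y_iz_j,\qquad \mathcal L_{\rm Cov}=\frac{\max_{j\in Y}\pi(j)-1}K,\qquad \mathcal L_{\rm AP}=1-\frac1t\sum_{\pi(i)\le\pi(j)}\frac{y_iy_j}{\pi(j)}.$$

We say that $(m,n)$ *suffices* for a class $\mathcal F$ if some learner achieves $\mathbb E R(\hat f)-\min_{f\in\mathcal F}R(f)\le\varepsilon$ under every distribution. The learner may be randomized and may predict outside $\mathcal F$. Let $m^*(\varepsilon)$ be the least $m\ge1$ such that, for every finite $\mathcal F$, some $(m,n)$ suffices.

### 3.2 Recovering the Label Count

Put $u=1/N$ and $q_j=z_j/N$. Assumption 1 gives

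$$\Pr(\bar y_1=j\mid Y)=q_j,\qquad \Pr(\bar y_1=\bar y_2\mid Y)=u.\tag{2}$$

In these variables,

$$\mathcal L_{\rm RL}=\frac12-\frac1t\sum_jq_j\Big(\pi(j)-\frac{K+1}2\Big).\tag{3}$$

The GDF loss is $-\sum_{j\ne\bar y}\log f_j-\log(1-f_{\bar y})$, and its population minimizer is $f_j=1-\mathbb E[q_j\mid\boldsymbol x]$. By Eq. (3), the resulting ranking minimizes $\mathbb E[t\,\mathcal L_{\rm RL}]$. The remaining task is to remove the weight $t$, which we do using agreements between annotations.

Say that a polynomial in $u,q_1,\dots,q_K$ has *size at most $d$* if its degree is at most $d$ and the absolute values of its coefficients sum to at most $K^d$.

**Lemma 1.** *A polynomial of size at most $d$ has an unbiased estimator that uses at most $2d$ complementary labels and is bounded in absolute value by $K^d$.*

*Proof.* Estimate each monomial by a product of indicators of the events in Eq. (2), on disjoint annotations. □

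**Theorem 1.** *With $m=s$, every loss $\mathcal L$ with values in $[0,1]$ has a complementary loss $\bar{\mathcal L}$ such that $|\bar{\mathcal L}|\le K^{Cs}$ and $\mathbb E[\bar{\mathcal L}(a,\bar{\boldsymbol y})\mid Y]=\mathcal L(a,Y)$ for all $a$ and $Y\in\mathcal Y_s$.*

Appendix A gives the proof. For example, when $s=2$ we have $1/t=K/2-\binom{K-1}2u$. An unbiased estimator of the ranking loss is therefore

$$\frac12-\Big(\pi(\bar y_1)-\frac{K+1}2\Big)\Big(\frac K2-\binom{K-1}2\mathbb 1[\bar y_1=\bar y_2]\Big).$$

### 3.3 Nearly Unbiased Risk Estimator

A small bias can save most of these labels. Set $\ell=\log(1/\varepsilon)$ and $\gamma=\log\frac{\sqrt K+\sqrt D}{\sqrt K-\sqrt D}$. Note that $\gamma\ge\log(K/s)$ and $\gamma\ge2\sqrt{D/K}$. Define

$$\mu_{\rm rank}=\min\Big\{s,\ \sqrt{\frac{\ell sK}D},\ K^{2/3}\ell^{1/3}\Big\},\qquad \mu_{\rm lab}=\min\Big\{s,\ 1+\frac\ell\gamma,\ K^{1/3}\ell^{2/3}\Big\}.$$

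We write $\mu$ for $\mu_{\rm rank}$ or $\mu_{\rm lab}$, according to the type of criterion.

**Theorem 2.** *Let $0<\varepsilon\le1/e$. Each of the five criteria has a complementary loss that uses at most $\min\{s,C\mu\}$ labels and satisfies, for all $a$ and $Y\in\mathcal Y_s$,*

$$\big|\mathbb E[\bar{\mathcal L}(a,\bar{\boldsymbol y})\mid Y]-\mathcal L(a,Y)\big|\le\varepsilon/4,\qquad|\bar{\mathcal L}|\le K^{C\mu}.$$

Appendix B gives the construction.

**Estimation Error Bound.** Let $f_n$ minimize the empirical mean of $\bar{\mathcal L}$ over a finite class $\mathcal F$. The bias contributes at most $\varepsilon/2$ to its excess risk. Symmetrization and Massart's finite-class lemma then give

$$\mathbb ER(f_n)-\min_{f\in\mathcal F}R(f)\le\frac\varepsilon2+2\mathfrak R_n(\bar{\mathcal L}\circ\mathcal F)\le\frac\varepsilon2+2K^{C\mu}\sqrt{\frac{2\log|\mathcal F|}n},\tag{4}$$

where $\mathfrak R_n$ is the Rademacher complexity.

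## 4 The Cost of Ranking

No learner improves on these annotation budgets by more than a constant factor, whether or not it estimates risks.

**Theorem 3.** *There is an absolute $\varepsilon_0>0$ such that, for all $K\ge3$, $1\le s\le K-1$ and $0<\varepsilon\le\varepsilon_0$,*

$$m^*(\varepsilon)=\begin{cases}\Theta(\mu_{\rm rank})&\text{for ranking loss, coverage and average precision},\\ \Theta(\mu_{\rm lab})&\text{for Hamming loss and one error}.\end{cases}$$

*The implied constants are absolute. For each criterion and fixed $K,s$, we have $m^*(\varepsilon)=s$ for all sufficiently small $\varepsilon$.*

The proof, in Appendix C, constructs two label distributions that generate identical complementary data but have different optimal predictions. With a larger budget the two can be distinguished, but only with very many instances.

**Theorem 4.** *Let $K$ exceed an absolute constant, $2\le s\le K^{1/3}$, $s\le m\le K/2$ and $0<\varepsilon\le\varepsilon_0$. Put $\mu_0=\min\{s,\sqrt{s\ell}\}$.*

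1. *For each ranking criterion, $n\ge K^{c\mu_0}$ is necessary for some class of two predictors. Any $n\ge K^{C\mu_0}\varepsilon^{-2}\log|\mathcal F|$ suffices for every finite $\mathcal F$.*
2. *For each label-wise criterion, any $n\ge(K/\varepsilon)^C\log|\mathcal F|$ suffices.*

Appendix D gives the proof. Finally, asking for distinct labels may seem more informative than allowing repetitions. However, it discards the agreements in Eq. (2).

**Theorem 5.** *Let $s=2$ and $1\le m\le K-2$. Suppose each instance instead receives a uniformly random $m$-element subset of $\mathcal Y\setminus Y$. For each ranking criterion, every $n$ and every learner, some distribution gives expected excess risk at least $1/112$ over the Bayes risk.*

Appendix E gives the proof.

## 5 Comparison of the Criteria

Table 1 specializes Theorem 3. At fixed accuracy and $s\le K/2$, classification needs a constant number of complementary labels per instance, while ranking needs order $\sqrt s$.

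Table 1: Order of $m^*(\varepsilon)$, with $\ell=\log(1/\varepsilon)$.

| Regime | Hamming loss, one error | Ranking loss, coverage, average precision |
|---|---|---|
| $s=K-1$, $\ell\le K$ | $K^{1/3}\ell^{2/3}$ | $K^{2/3}\ell^{1/3}$ |
| $s\le K/2$, $\ell\le s$ | $1+\ell/\log(K/s)$ | $\sqrt{s\ell}$ |
| $\varepsilon\to0$ | exactly $s$ | exactly $s$ |

These are worst-case statements, and we have not optimized the constants, including the small constant $\varepsilon_0$. In the hard distributions, $\boldsymbol x$ does not determine $|Y|$. When it does, Eq. (3) shows that the GDF minimizer is Bayes optimal for ranking loss. Our bounds are therefore compatible with the good empirical results of Gao *et al.* [2023].

## 6 Conclusion

We determined the order of the annotation cost of MLCLL for five standard criteria under arbitrary label distributions. The three criteria that assess the whole ranking are harder than the two label-wise ones. The gap is polynomial in labels per instance and can be superpolynomial in training instances. Efficient general guarantees for ranking therefore need further assumptions or additional supervision, such as the number of relevant labels. The corresponding thresholds for non-uniform annotators remain open.

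## References

[Aaronson *et al.*, 2020] S. Aaronson, R. Kothari, W. Kretschmer, and J. Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. In *CCC*, 2020.

[Buhrman *et al.*, 1999] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[Dembczyński *et al.*, 2012] K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate loss minimization. In *ICML*, 2012.

[Feng *et al.*, 2020] L. Feng, T. Kaneko, B. Han, G. Niu, B. An, and M. Sugiyama. Learning with multiple complementary labels. In *ICML*, 2020.

[Gao *et al.*, 2023] Y. Gao, M. Xu, and M.-L. Zhang. Unbiased risk estimator to multi-labeled complementary label learning. In *IJCAI*, 2023.

[Gao *et al.*, 2024] Y. Gao, M. Xu, and M.-L. Zhang. Complementary to multiple labels: A correlation-aware correction approach. *IEEE TPAMI*, 2024.

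[Gao *et al.*, 2025] Y. Gao, J.-Y. Zhu, M. Xu, and M.-L. Zhang. Multi-label learning with multiple complementary labels. *IEEE TPAMI*, 2025.

[Ishida *et al.*, 2017] T. Ishida, G. Niu, W. Hu, and M. Sugiyama. Learning from complementary labels. In *NeurIPS*, 2017.

[Ishida *et al.*, 2019] T. Ishida, G. Niu, A. K. Menon, and M. Sugiyama. Complementary-label learning for arbitrary losses and models. In *ICML*, 2019.

[Kahn *et al.*, 1996] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 1996.

[Schultheis and Babbar, 2021] E. Schultheis and R. Babbar. Unbiased loss functions for multilabel classification with missing labels. arXiv:2109.11282, 2021.

[Sherstov, 2018] A. A. Sherstov. Algorithmic polynomials. In *STOC*, 2018.

[Špalek, 2008] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[Wang *et al.*, 2026] W. Wang, T. Ma, M.-K. Xie, G. Niu, and M. Sugiyama. Rethinking consistent multi-label classification under inexact supervision. In *ICLR*, 2026.

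[Wu and Yang, 2019] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[Zhandry, 2012] M. Zhandry. How to construct quantum random functions. In *FOCS*, 2012.

[Zhang and Zhou, 2014] M.-L. Zhang and Z.-H. Zhou. A review on multi-label learning algorithms. *IEEE TKDE*, 2014.

[Zhu *et al.*, 2025] J.-Y. Zhu, Y. Gao, M. Xu, and M.-L. Zhang. ComRank: Ranking loss for multi-label complementary label learning. In *NeurIPS*, 2025.

## A The Proof of Theorem 1

Fix $a$. Put $\phi(Y)=N^s\mathcal L(a,Y)$ on $\mathcal Y_s$ and $\phi(\emptyset)=0$. By Möbius inversion, $\phi$ agrees on $\mathcal Y_s$ with

$$P_0(z)=\sum_{|S|\le s}\Big(\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\phi(S')\Big)\prod_{j\in S}(1-z_j).$$

The polynomial $P_1(z)=\prod_{i=D}^{K-1}(1-\sum_jz_j/i)$ has degree $s$, vanishes on $\mathcal Y_s$, and satisfies $P_1(0)=1$. Hence $P_0-P_0(0)P_1$ also represents $\phi$ and has no constant term. Reducing by $z_j^2=z_j$ gives

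$$\mathcal L(a,Y)=\sum_{1\le|S|\le s}c_S\,N^{-s}\prod_{j\in S}z_j,\qquad|c_S|\le K^{Cs}.$$

For each $S$, fix one sequence of length $s$ whose set of values is $S$. Its probability given $Y$ is $N^{-s}\prod_{j\in S}z_j$. Let $\bar{\mathcal L}$ equal $c_S$ on that sequence, and zero on all sequences not chosen. □

## B The Proof of Theorem 2

Size is subadditive under products. Summing $K^{O(1)}$ polynomials increases the largest size by $O(1)$. A linear polynomial with coefficients bounded by $K^{O(1)}$ has size $O(1)$.

For $A\ge1$ and $J=\lceil\sqrt A\rceil$, we use the Fejér polynomial

$$\Phi_A(x)=\prod_{i=1}^{J-1}\Big(1-x\csc^2\frac{i\pi}J\Big),\qquad\Phi_A(\sin^2\varphi)=\frac{\sin^2J\varphi}{J^2\sin^2\varphi}.$$

It has degree at most $\sqrt A$, and $0\le\Phi_A(x)\le1/(Ax)$ on $(0,1]$. Also, $\sum_i\csc^2(i\pi/J)=(J^2-1)/3\le2A$.

**Lemma 2.** *For integers $1\le d\le h\le K$, there is a polynomial $B_d(u)$ of size $O(\min\{h\sqrt{K/D},K^{1/3}h^{2/3}\})$ such that $|u^dB_d(u)-1|\le2^{-h}$ at $u=1/N$ for every integer $N\in[D,K]$.*

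*Proof.* Let $L=\max\{D,\lceil K^{1/3}h^{2/3}\rceil\}\le K$ and

$$H(u)=\Phi_{64K/L}(Lu)^{2h}\prod_{i=D}^{L-1}(1-iu).$$

At the stated points, $H$ vanishes if $N<L$. Otherwise $|H(u)|\le(64Ku)^{-2h}$.

Put $u_0=1/(256K)$. The polynomial $H$ is a product of factors $1-\kappa u$ with $0<\kappa u_0\le1/2$. Since $\sum_{i=D}^{L-1}i\le Kh$, the numbers $\kappa u_0$ sum to at most $h+h/256$. The inequality $1-x\ge4^{-x}$ on $[0,1/2]$ gives $H(u_0)\ge8^{-h}$.

Let $W$ be the Taylor polynomial of $1/H$ at zero, of degree $d-1$. All Taylor coefficients of $1/H$ are non-negative. Thus, for $u\ge u_0$,

$$0\le W(u)\le(u/u_0)^h/H(u_0)\le(2048Ku)^h.$$

Consequently $|HW|\le(2Ku)^{-h}\le2^{-h}$ at the stated points. Take the polynomial $B_d=(1-HW)/u^d$.

The bound on $W(1)$ shows that $W$ has size $O(h)$. So $B_d$ has size $O(L-D+h\sqrt{K/L})$, which is the claimed order for either value of $L$. □

**Lemma 3.** *For integers $1\le d\le K$ and $h\ge1$, there is a polynomial $\chi_d(u)$ of size $O(d+h)$ with the following property. For positive integers $N$, we have $\chi_d(1/N)=0$ if $N<d$, and $|\chi_d(1/N)-1|\le2^{-h}$ if $N\ge d$.*

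*Proof.* With $M=6d+h$, set

$$\chi_d(1/N)=1-\sum_{j=1}^{d-1}\Big(\frac jN\Big)^M\prod_{1\le i\le2d,\ i\ne j}\frac{N-i}{j-i}.$$

This is a polynomial in $1/N$ of size $O(M)$, and it equals $\mathbb 1[N\ge d]$ for $N\le2d$. For $N>2d$, the absolute value of the $j$-th term is at most

$$\Big(\frac jN\Big)^{M-2d+1}\frac{j^{2d-1}}{(j-1)!\,(2d-j)!}\le2^{2d-M}e^{2j}\le2^{5d-M}.$$

There are fewer than $2^d$ terms. □

**Lemma 4.** *Let $1\le h\le s$ be an integer and $\emptyset\ne S\subseteq\mathcal Y$. Put $b=|Y\cap S|$ and $v=b/N=\sum_{j\in S}(u-q_j)$. There is a polynomial $F_S(u,v)$ of size $O(\min\{\sqrt{hsK/D},K^{2/3}h^{1/3}\})$ such that $|F_S-\mathbb 1[b=0]|\le3\cdot2^{-h}$ whenever $0\le|Y|\le s$.*

*Proof.* Define

$$F_S=\chi(u)\,B_h(u)\prod_{i=1}^h\Big(u-\frac vi\Big)\cdot\Phi_{6VK/h}(v/V)^h,$$

with one of two choices of $\chi$ and $V$.

- Take $\chi=1$ and $V=s/D$. Then $v\le V$ always.
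- Take $L=\lceil K^{2/3}h^{1/3}\rceil$, $d=\min\{|S|,L\}$, $\chi=\chi_d$ and $V=K/L$. If $N<d$, then $b>0$ and $F_S=0$, as required. Otherwise $v\le|S|/d\le V$.

It remains to treat points where $v\le V$ and $|\chi-1|\le2^{-h}$. Note that $\prod_i(u-v/i)=u^h\prod_i(1-b/i)$. If $b=0$, then $F_S=\chi u^hB_h$, which is within $3\cdot2^{-h}$ of one. If $1\le b\le h$, then $F_S=0$. If $b>h$, then $Kv\ge b$ gives

$$|F_S|\le\frac94\binom{b-1}h\Big(\frac h{6Kv}\Big)^h\le\frac94\Big(\frac e6\Big)^h\le3\cdot2^{-h}.$$

The Fejér factor has size $O(\sqrt{hVK})$. This is $O(\sqrt{hsK/D})$ for the first choice and $O(L)$ for the second. By Lemmas 2 and 3 and $h\le s$, the other factors have no larger order. Use the better choice. □

*Proof of Theorem 2.* Let $h=\lceil\log_2(40/\varepsilon)\rceil=\Theta(\ell)$. Theorem 1 handles every case with $s=O(\mu)$. In particular, we use it when $\mu=s$, and whenever a construction below would need more than $s$ labels.

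*Ranking criteria.* If $h>s$, then $s=O(\mu_{\rm rank})$. So assume $h\le s$. For $S=\mathcal Y$ we have $v=t/N=Ku-1$. Put

$$F(u)=F_{\mathcal Y}(u,Ku-1),\qquad G(u)=\frac{F(1/K)-F(u)}{Ku-1}.$$

The identity $(K^{-j}-u^j)/(Ku-1)=-K^{-j}\sum_{i<j}(Ku)^i$ shows that $G$ is a polynomial of size at most that of $F$. Applying Lemma 4 to $\emptyset$ and to $Y$ gives $|(t/N)G-1|\le6\cdot2^{-h}$. Consider

$$G\sum_{\pi(i)>\pi(j)}(u-q_i)q_j,\qquad\frac1K\sum_{r=2}^K\big(1-F_{\{j:\pi(j)\ge r\}}\big),\qquad1-GB_1\sum_{\pi(i)\le\pi(j)}\frac{(u-q_i)(u-q_j)}{\pi(j)}.$$

Since $u-q_i=y_i/N$, these polynomials approximate $\mathcal L_{\rm RL}$, $\mathcal L_{\rm Cov}$ and $\mathcal L_{\rm AP}$, respectively, within $10\cdot2^{-h}\le\varepsilon/4$. They have size $O(\mu_{\rm rank})$. Apply Lemma 1.

*Label-wise criteria.* By Eq. (1),

$$B_1\sum_j\big((u-q_j)\alpha_j+q_j\bar\alpha_j\big)=uB_1\cdot\mathcal L.$$

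It therefore suffices to find $B_1$ of size $O(\mu_{\rm lab})$ with $|uB_1-1|\le\varepsilon/4$. If $\mu_{\rm lab}=K^{1/3}\ell^{2/3}$, use Lemma 2 when $h\le K$, and Theorem 1 otherwise.

If $\mu_{\rm lab}=1+\ell/\gamma$, let $T_k$ be the Chebyshev polynomial of degree $k=\lceil\log(8/\varepsilon)/\gamma\rceil$. Put

$$Q(u)=T_k\Big(\frac{K+D-2KDu}s\Big)\Big/T_k\Big(\frac{K+D}s\Big).$$

Since $(K+D)/s=\cosh\gamma$, we have $|Q|\le2e^{-k\gamma}\le\varepsilon/4$ on $[1/K,1/D]$. All roots of $Q$ lie in this interval and $Q(0)=1$, so $Q$ has size $O(k)$. Take $B_1=(1-Q)/u$. □

## C The Proof of Theorem 3

Eq. (4) gives $m^*\le\min\{s,C\mu\}$. For the lower bounds, let $\boldsymbol x$ be constant.

A *two-point instance* consists of a signed measure $\nu$ on $\mathcal Y_s$ of total mass zero, a probability distribution $P\ge|\nu|$, and predictions $a,a'$ that are both Bayes optimal under $P$. Define

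$$\psi(a)=\sum_Y\nu(Y)\mathcal L(a,Y),\qquad\Delta=|\psi(a)-\psi(a')|,\qquad\eta=\sum_{\bar{\boldsymbol y}}\Big|\sum_Y\nu(Y)\Pr(\bar{\boldsymbol y}\mid Y)\Big|.$$

**Lemma 5.** *Under one of the distributions $P\pm\nu$, every learner has expected excess risk at least $(\Delta-n\eta)/2$ relative to $\mathcal F=\{a,a'\}$.*

*Proof.* Let $R_0$ be the Bayes risk under $P$. Under $P\pm\nu$, any prediction $\hat a$ has risk at least $R_0\pm\psi(\hat a)$, with equality for $a$ and $a'$. The two minima over $\mathcal F$ therefore sum to $2R_0-\Delta$.

The two sample laws have total variation distance at most $n\eta$, and $|\psi|\le1/2$. Hence the learner's two expected risks sum to at least $2R_0-n\eta$. □

For integer *nodes* $1\le t_0<\dots<t_k\le s$ with $k\ge1$, put $N_i=K-t_i$ and

$$\lambda_i=\frac{N_i^k}{\prod_{j\ne i}(N_i-N_j)},\qquad Z=\sum_i|\lambda_i|,\qquad Z'=\sum_i|\lambda_i|\frac K{N_i}\ge Z.$$

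The sum $\sum_i\lambda_i\phi(N_i)$ is the divided difference of $N^k\phi(N)$ at $N_0,\dots,N_k$. Therefore, for $1\le j\le k$ and $\beta\ge0$,

$$\sum_i\lambda_iN_i^{-j}=0,\qquad\sum_i\lambda_i=1,\qquad\sum_i\frac{\lambda_i}{t_i+\beta}=\rho_\beta:=\frac{(K+\beta)^k}{\prod_i(t_i+\beta)}.\tag{5}$$

The last identity uses that $(N^k-(K+\beta)^k)/(K+\beta-N)$ is a polynomial of degree $k-1$.

Put $\rho=\rho_1-\rho_2$. Each ratio $(K+\beta)/(t_i+\beta)$ decreases in $\beta$, so

$$\rho_0\ge\rho\ge\rho_1/(t_0+2)>0.\tag{6}$$

**Lemma 6.** *For any nodes, there are two-point instances with $\eta=0$ for all $m\le k$ and with the following lower bounds on $\Delta$.*

| Ranking loss | Coverage | Average precision | One error | Hamming loss |
|---|---|---|---|---|
| $\rho_0/(7Z)$ | $8\rho/(9Z)$ | $\rho_0/(14Z)$ | $1/(7Z)$ | $2/(KZ)$ |

*If $k\ge2$, Hamming loss also has an instance with $\Delta=1/(2Z')$ and $\eta=0$ for all $m\le k-1$.*

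*Proof.* Take $w\in\mathbb R^K$ with $\sum_jw_j=0$, and write $w(S)=\sum_{j\in S}w_j$. Define

$$\nu(Y)=\frac{\lambda_i}Z\binom{K-2}{t_i-1}^{-1}w(Y)\quad\text{if }|Y|=t_i,$$

and $\nu(Y)=0$ for other sizes. Its total mass is zero.

Let $(x)_r$ denote the falling factorial. For $|S|=r$ with $1\le r<K$, summing $w(Y)$ over the $t$-sets disjoint from $S$ gives $-w(S)\binom{K-r-1}{t-1}$. Hence

$$\sum_{|Y|=t_i,\ Y\cap S=\emptyset}\nu(Y)=-\frac{\lambda_i}Z\,w(S)\frac{(N_i-1)_{r-1}}{(K-2)_{r-1}}.\tag{7}$$

If $S$ is the set of values of $\bar{\boldsymbol y}$, it follows that

$$\sum_Y\nu(Y)\Pr(\bar{\boldsymbol y}\mid Y)=-\frac{w(S)}{Z\,(K-2)_{r-1}}\sum_i\lambda_i\frac{(N_i-1)_{r-1}}{N_i^m}.\tag{8}$$

The last fraction is a linear combination of $N_i^{-1},\dots,N_i^{-m}$. By Eq. (5), $\eta=0$ for $m\le k$. We now choose $w$ and $P$.

*Ranking loss and coverage.* Take $w_j=(j-\frac{K+1}2)/K^2$, and let $P(Y)=|\lambda_i|/\big(Z\binom K{t_i}\big)$ for $|Y|=t_i$. We have

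$$|w(Y)|\le\frac{\min\{t,N\}}{2K},\qquad\binom{K-2}{t-1}=\binom Kt\frac{tN}{K(K-1)},$$

so $|\nu|\le P$. All rankings are optimal under the exchangeable law $P$. Let $a$ be the identity ranking and $a'$ its reverse. Reversing the labels negates $\nu$, so $\Delta=2|\psi(a)|$. With $\Sigma=\sum_{j\in Y}j$,

$$\psi(a)=\sum_i\frac{\lambda_i}Z\,\frac{K-1}{Kt_iN_i}\operatorname{cov}_{t_i}\big(\Sigma,\mathcal L(a,Y)\big),$$

where the covariance is over a uniform $t_i$-set. A uniform $t$-set satisfies the standard identities

$$\operatorname{var}\Sigma=\frac{tN(K+1)}{12},\qquad\mathbb E[\Sigma\mid\max Y]=\frac{t+1}2\max Y,\qquad\operatorname{var}(\max Y)=\frac{tN(K+1)}{(t+1)^2(t+2)}.$$

Since $\mathcal L_{\rm RL}(a,Y)=(\Sigma-t(t+1)/2)/(tN)$, its covariance with $\Sigma$ is $(K+1)/12$. Using $K/(tN)=1/t+1/N$ and Eq. (5), we get $\Delta=(1-K^{-2})\rho_0/(6Z)$.

For coverage, the covariance is $tN(K+1)/\big(2K(t+1)(t+2)\big)$, which gives $\Delta=(1-K^{-2})\rho/Z$. Both stated bounds follow from $K\ge3$.

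*Average precision and one error.* Take $w=(\mathbf e_1-\mathbf e_2)/14$, so that $|\nu|$ has mass $1/7$. Let $P$ be $|\nu|$ plus mass $6/7$ at $\{1,2\}$.

A ranking with labels 1 and 2 in its first two positions has risk at most $1/7$. Any other ranking has $\mathcal L_{\rm AP}\ge1/6$ on $\{1,2\}$, and so has risk at least $1/7$. For one error, a top label outside $\{1,2\}$ has risk at least $6/7$. Thus, for each criterion, some optimal ranking $a$ begins with $1,2$. By symmetry, swapping these two labels gives an optimal $a'$.

The difference $\mathcal L(a',Y)-\mathcal L(a,Y)$ is $(y_1-y_2)/(2t)$ for average precision and $y_1-y_2$ for one error. Eq. (5) gives the stated values.

*Hamming loss.* Take $w=(\mathbf e_1-\mathbf e_2)/2$ and $P=|\nu|$. Labels 1 and 2 each have probability $1/2$. Take an optimal prediction containing exactly one of them, and the prediction obtained by swapping them. This gives $\Delta=2/(KZ)$.

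For the second instance, let $U_t$ be uniform on the $t$-subsets of $\{1,\dots,s\}$, and take

$$\nu=\frac1{4Z'}\sum_i\lambda_i\frac K{N_i}U_{t_i}.$$

Under $U_t$, a sequence containing exactly $r$ distinct labels from $\{1,\dots,s\}$ has probability $(N-D)_r/\big((s)_rN^m\big)$. This is a polynomial in $1/N$ of degree at most $m$. By Eq. (5), $\nu$ has mass zero and $\eta=0$ for $m\le k-1$.

Put $P=|\nu|+\frac34P'$, where $P'$ is a mixture of $U_1,\dots,U_s$ chosen to make $\mathbb E_P|Y|=s/2$. This is possible because the required mean of $P'$ lies in $[s/3,2s/3]$ and $s\ge3$. Both $\emptyset$ and $\{1,\dots,s\}$ are then optimal. Their losses differ by $(2t-s)/K$, so $\Delta=1/(2Z')$. □

It remains to choose good nodes. For distinct positive $x_0,\dots,x_k$, write $\Lambda_i(x)=\prod_{j\ne i}x_j/|x_j-x_i|$. For an integer $\sigma\ge1$, define reference points $g_0=\sigma^2$ and $g_i=\sigma^2+1+(i-1)^2$ for $i\ge1$.

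**Lemma 7.** *If $\theta_i=x_ig_0/(x_0g_i)$ is non-decreasing in $i$ and at most 2, then $\sum_i(x_i/x_0)\Lambda_i(x)\le e^{6\sigma}$.*

*Proof.* Each ratio $x_i/x_j$ lies on the same side of 1 as $g_i/g_j$, and at least as far from 1. Thus $\Lambda_i(x)\le\Lambda_i(g)$, and the sum is at most

$$2\prod_{j=1}^kg_j\cdot\sum_i\prod_{j\ne i}|g_j-g_i|^{-1}.$$

After translation, the reference points are $-1,0^2,1^2,\dots,J^2$, with $J=k-1$. The product of distances from $-1$ is at least $(J!)^2$, and that from $0$ equals $(J!)^2$. From $j^2$ with $j\ge1$, it is

$$(1+j^2)(J-j)!\,(J+j)!/2\ge(1+j^2)(J!)^2/2.$$

The reciprocals of these products sum to at most $5/(J!)^2$. With $\tau=\sqrt{\sigma^2+1}$, Euler's product for $\sinh$ bounds the whole expression by

$$10\tau^2\prod_{j\ge1}\Big(1+\frac{\tau^2}{j^2}\Big)=\frac{10\tau\sinh(\pi\tau)}\pi\le2\sqrt2\,\sigma e^{\pi\sqrt2\sigma}\le e^{6\sigma}.\qquad\square$$

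**Lemma 8.** *(a) For $1\le k\le10^{-4}s$, some nodes satisfy*
$$\log(Z/\rho)\le C\Big(1+\frac{k^2D}{sK}+\frac{k^3}{K^2}\Big).$$
*(b) For $1\le k\le s-1$, some nodes satisfy $\log Z'\le C\big(1+k\gamma+\sqrt{k^3/K}\big)$.*

*Proof.* (a) Set $\sigma=\lceil10^4\max\{k^2D/(sK),\,k^3/K^2\}\rceil$. Then $\sigma\le k$ and $g_k\le2k^2$. Put

$$x(t)=\frac{t+1}{K-t},\qquad t_0=30\sigma-1,\qquad x_i=x(t_i),\qquad X=\frac{x_0g_k}{g_0}.$$

We have $30\sigma/K\le x_0\le60\sigma/K$, so $X\le120k^2/(\sigma K)$. The choice of $\sigma$ gives $2X\le x(s)$ and $kX/K\le0.012$.

Let $t_i$ be the least integer above $t_{i-1}$ with $x(t_i)\ge x_{i-1}g_i/g_{i-1}$. We prove by induction that $t_i\le s$ and $\theta_i\le2$.

If $\theta_{i-1}\le2$, the target value $x_{i-1}g_i/g_{i-1}$ is at most $2X$, so $t_i\le s$. By minimality,

$$1\le\frac{\theta_i}{\theta_{i-1}}\le\frac{x(t_i)}{x(t_i-1)}=\Big(1+\frac1{t_i}\Big)\Big(1+\frac1{N_i}\Big)\le4.$$

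Thus $x_0g_j/g_0\le x_j\le8X$ for all $j\le i$. We also have

$$\frac1{t_j}+\frac1{N_j}\le\frac2K\Big(x_j+2+\frac1{x_j}\Big),\qquad\sum_{j\ge1}\frac{g_0}{g_j}\le1+\frac{\pi\sigma}2\le3\sigma.$$

Summing over $j\le i$ completes the induction:

$$\log\theta_i\le\frac2K\Big(8kX+2k+\frac{3\sigma}{x_0}\Big)\le0.192+0.0004+0.2<\log2.$$

Now $x_j-x_i=(K+1)(t_j-t_i)/(N_iN_j)$, which gives $|\lambda_i|=(t_i+1)\rho_1\Lambda_i(x)$. Also $t_i+1\le30\sigma x_i/x_0$. Lemma 7 and Eq. (6) yield $Z/\rho\le30\sigma(30\sigma+1)e^{6\sigma}$, proving (a).

(b) First suppose $\max\{D,k\}\ge K/8$. Take $t_i=1+i\omega$ with $\omega=\lfloor(s-1)/k\rfloor\ge s/(4k)$. Then

$$Z'\le\sum_i\frac{K^k}{\omega^k\,i!\,(k-i)!}=\frac{(2K/\omega)^k}{k!}\le\Big(\frac{22K}s\Big)^k.$$

The logarithm of this bound is $O(k\gamma)$ if $D\ge K/8$, and $O(\sqrt{k^3/K})$ if $k\ge K/8$.

Otherwise set $\sigma=\lceil k\sqrt{8\max\{D,k\}/K}\rceil\le k$. Define $N_0=K-1$ and $N_i=\lfloor N_{i-1}g_{i-1}/g_i\rfloor$. Note that $N_0g_0\ge4k^2\max\{D,k\}$. The sequence $N_ig_i$ is non-increasing, and

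$$N_ig_i\ge N_0g_0-\sum_{j=1}^kg_j\ge N_0g_0-2k^3\ge N_0g_0/2.$$

In particular, $N_0>\dots>N_k\ge D$, so the nodes are admissible. Lemma 7 applies to $x_i=1/N_i$, for which $\Lambda_i(x)=|\lambda_i|$. It gives $Z'\le\frac K{K-1}e^{6\sigma}$. □

*Proof of Theorem 3.* Fix a sufficiently small absolute $c_1\le10^{-4}$, and put $k=\lfloor c_1\mu\rfloor$.

For a ranking criterion with $k\ge1$, Lemma 8(a) gives $\log(Z/\rho)\le C+\ell/2$. For a label-wise criterion with $k\ge2$, we have $k\gamma\le2c_1\ell$, so Lemma 8(b) gives $\log Z'\le C+\ell/2$. In both cases Lemma 6 provides an instance with

$$\Delta\ge c\sqrt\varepsilon\ge4\varepsilon,\tag{9}$$

provided $\varepsilon_0$ is small enough. For Hamming loss we use its second instance. In each case $\eta=0$ for $m\le k-1$, so Lemma 5 gives $m^*\ge k$. For smaller $k$, the bound $m^*\ge1$ is already $\Omega(\mu)$.

For the last claim, let $s\ge2$ and take all of $1,\dots,s$ as nodes. Lemma 6 gives $\Delta>0$ and $\eta=0$ for every $m\le s-1$. Hence $m^*=s$ once $\varepsilon<\Delta/2$. The case $s=1$ follows from Theorem 1. □

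## D The Proof of Theorem 4

In this range, $\mu_{\rm rank}=\Theta(\mu_0)$ and $\mu_{\rm lab}\le1+3\ell/(2\log K)$. Both upper bounds follow from Eq. (4).

For the lower bound, let $k=\max\{1,\lfloor c_1\mu_{\rm rank}\rfloor\}$ and use the instance from Eq. (9). If the floor is zero, use nodes $(1,2)$ instead. These have $Z\le2K$ and $\rho=K/12$, so again $\Delta\ge4\varepsilon$ for small $\varepsilon_0$. By Lemma 5, any sufficient $n$ satisfies $n\eta\ge\Delta/2$. We now bound $\eta$.

Exactly $(K)_r{m\brace r}$ sequences have $r$ distinct values, where ${m\brace r}$ is a Stirling number of the second kind. Also $|w(S)|\le1$, and

$$\frac{(K)_r}{(K-2)_{r-1}}=\frac{K(K-1)}{K-r}\le2K.$$

Thus Eq. (8) gives

$$\eta Z\le2K\sum_{r=1}^m{m\brace r}\Big|\sum_i\lambda_i\phi_r(N_i)\Big|,\qquad\phi_r(\zeta)=\frac{(\zeta)_r}{\zeta^{m+1}}.$$

For $K\ge64$, all $N_i$ lie within $\sqrt K/2$ of $K$. By the residue theorem,

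$$\sum_i\lambda_i\phi_r(N_i)=\frac1{2\pi\mathrm i}\oint_{|\zeta-K|=\sqrt K}\frac{\zeta^k\phi_r(\zeta)}{\prod_j(\zeta-N_j)}\,d\zeta.$$

On this circle let $\xi=\operatorname{Re}\zeta$. For $0\le j<m$ we have $\xi-j\ge K/4$, and hence $|\zeta-j|\le(\xi-j)e^{8/K}$. Since $m\le K/2$,

$$\sum_r{m\brace r}|(\zeta)_r|\le e^4\sum_r{m\brace r}(\xi)_r=e^4\xi^m\le e^4|\zeta|^m.$$

Using $|\zeta|\le2K$ and $|\zeta-N_j|\ge\sqrt K/2$, we obtain

$$\eta Z\le2K\cdot\sqrt K\cdot\frac{e^4(2K)^{k-1}}{(\sqrt K/2)^{k+1}}=2e^4(4\sqrt K)^k.$$

On the other hand, Lemma 6 and Eq. (6) give $\Delta Z\ge\rho/14\ge K^k/\big(14(2s)^{k+2}\big)$. Therefore

$$n\ge\frac c{s^2}\Big(\frac{\sqrt K}{8s}\Big)^k\ge\frac c{s^2}\Big(\frac{K^{1/6}}8\Big)^k.$$

Finally, $k\ge c_1\mu_{\rm rank}/2\ge c_1\sqrt s/2$, so $s^2\le C^k$. For $K$ above an absolute constant, $n\ge K^{k/7}\ge K^{c\mu_0}$. □

## E The Proof of Theorem 5

Use the ranking instances of Lemma 6 with nodes $(1,2)$. Here $Z\le2K$, $\rho_0=K/2$ and $\rho=K/12$. So $\Delta\ge1/56$ for all three criteria.

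An $m$-set $S$ is now observed with probability $\mathbb 1[Y\cap S=\emptyset]/\binom Nm$. Since $(N-1)_{m-1}/\binom Nm=m!/N$, Eqs. (7) and (5) give

$$\sum_Y\nu(Y)\Pr(S\mid Y)=-\frac{w(S)\,m!}{Z\,(K-2)_{m-1}}\sum_i\frac{\lambda_i}{N_i}=0.$$

The proof of Lemma 5 applies to any annotation mechanism. With $\eta=0$, it gives excess risk at least $\Delta/2\ge1/112$. □
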